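# Technical Note—Appointment Scheduling with Unlinked Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study appointment scheduling when job durations may be correlated but the data are *unlinked*: each job has its own list of past durations, and no record shows two jobs on the same day. We ask how close a schedule built from such data can come to the optimum for the true joint distribution. There are $n\ge4$ jobs in a given order. Waiting costs 1 per unit of time, idle time costs $u\ge1$, and overtime costs $o_n\ge1$. If the marginal distributions are known exactly, the best cost ratio that can be guaranteed is of order
$$\sqrt{(n+u+o_n)\,(1+\log\min\{n,u\})},$$
and a closed-form schedule attains it. For equal rates this order is $\sqrt n$, and it falls to $n^{1/3}$ if the durations are positively dependent. Reaching the displayed bound from samples, uniformly over distributions, takes polynomially many samples for equal rates but can take exponentially many otherwise. For four jobs with $u=o_n=K$ large and $N\ge K^3$ samples per job, the best ratio is of order $\sqrt K+K/\log N$.

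*Subject classifications:* appointment scheduling; correlated durations; marginal distributions; nonparametric sampling; lower bounds.

## 1. Introduction

Begen, Levi, and Queyranne (2012) show that a near-optimal appointment schedule can be learned from polynomially many samples, whatever the dependence among the job durations. Each of their samples is a complete day, with one duration for every job. We ask what remains of this guarantee when the durations are observed one job at a time. Two losses arise. The first comes from the unknown dependence and persists with unlimited data. The second comes from the unseen tails of the marginals and decays only logarithmically in the sample size.

### 1.1. Appointment Scheduling Problem (ASP)

One processor serves jobs $1,\dots,n$ in this order. The durations $\mathbf p=(p_1,\dots,p_n)$ are nonnegative random variables with finite means. Before they are realized, the scheduler fixes appointment times $A_1=0,A_2,\dots,A_n$ and a planned closing time $A_{n+1}$. The completion times are $C_1=p_1$ and $C_i=\max\{C_{i-1},A_i\}+p_i$. We describe a schedule by its allowances $x_i=A_{i+1}-A_i$. Its cost is
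$$F(\mathbf x\mid\mathbf p)=\sum_{i=1}^n\big[o_i(C_i-A_{i+1})^++u(A_{i+1}-C_i)^+\big].$$
Write $F_{\mathbf p}(\mathbf x)=\mathrm E\,F(\mathbf x\mid\mathbf p)$ and $V=V(\mathbf p)=\min_{\mathbf x}F_{\mathbf p}(\mathbf x)$. The *ratio* of $\mathbf x$ is $F_{\mathbf p}(\mathbf x)/V$.

We use the customary three cost rates, for waiting, idle time, and overtime, and value the processor's time at least as highly as a job's. Throughout,
$$n\ge4,\qquad o_1=\dots=o_{n-1}=1,\qquad o_n\ge1,\qquad u\ge1 .$$
*Equal rates* means $u=o_n=1$. Our bounds involve the quantities
$$\bar o=\sum_{i=1}^n o_i,\qquad \Gamma=u+\bar o,\qquad \theta=\min\{u,\bar o\},\qquad \Lambda=3+\ln\min\{n,u\}.$$

### 1.2. Appointment Scheduling with Unlinked Samples

A hospital may have thousands of records of each procedure on tomorrow's list and no past day with that same list. To model this, we give the scheduler $N$ independent observations of each $p_i$, with the $n$ lists independent of one another. The durations on the day to be scheduled may be dependent in any way. The benchmark remains $V$, the optimal cost under their true joint distribution.

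Unlimited data of this kind reveal the marginals and nothing more. There are therefore two questions. What ratio can be guaranteed from the marginals? How many samples does that guarantee require?

The remainder of this section discusses earlier work and lists our results. Section 2 collects basic facts about the cost, §3 develops the bounds, and §4 concludes. The proofs are in the appendix.

### 1.3. Brief Literature Review

Begen and Queyranne (2011) treat the ASP with a known discrete distribution. Under a monotonicity condition that our rates satisfy, Begen et al. (2012, Theorem 14) obtain ratio $1+\epsilon$ with probability $1-\delta$ from $O(n^6\kappa^2\epsilon^{-2}\ln(n/\delta))$ complete days. Here $\kappa$ is the largest rate divided by the smallest.

Partial information about dependence has mostly been handled by minimizing the worst expected cost. Mak et al. (2015) assume marginal moments, Chen et al. (2022) full marginals, and Padmanabhan et al. (2021) some of the correlations. Van Eekelen et al. (2025) use means, mean absolute deviations, and ranges, and can also impose independence. Agrawal et al. (2012) measure the loss from assuming independence against the same worst-case criterion. That criterion does not compare a schedule with the optimum for the true distribution, and Remark 7 shows that the difference matters. Cristi et al. (2026) do use a full-information benchmark, for the newsvendor and other problems with known moments.

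We borrow several ideas. De Kemp et al. (2021) analyze slack proportional to dispersion for independent durations. The covering step in Lemma 4 comes from the standard proof of the Hardy–Littlewood maximal inequality. Simons (1977) found that the expectation of a sum of three nonintegrable variables need not be determined by their marginals; see also Whitmeyer (2026). Puccetti et al. (2019, Example 2.6) give two triples with the same marginals and different constant sums, and our sampling lower bound truncates their example. Their Proposition 3.3 brackets a constant sum between trimmed means, and our estimator uses brackets of the same kind.

### 1.4. Our Contributions

To our knowledge, neither question of §1.2 has been studied. For the rates of §1.1 we prove the following.

1. With known marginals, the best ratio is of order $\sqrt{\Gamma\Lambda}$, up to absolute constants (Theorem 6). The schedule that attains it is linear in the means and mean absolute deviations. For equal rates its ratio is $O(\sqrt n)$, whereas assuming independence and minimizing the worst expected cost can each give ratio $\Omega(n)$.

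2. With known marginals, equal rates, and positive dependence, the best ratio is of order $n^{1/3}$ (Theorem 8).

3. For a target ratio $r\ge70\sqrt{\Gamma\Lambda}$ and confidence $3/4$, the distribution-free sample size lies between $2^{\theta/(6r)-7}$ and $\Gamma^2n^{O(1+\theta/r)}$ (Theorem 10 and Corollary 11). Unlinked data can thus require exponentially many samples for a guarantee far weaker than the one that polynomially many complete days provide.

## 2. Preliminaries

For a vector $\mathbf v$ and an index set $S$, let $v(S)=\sum_{i\in S}v_i$. We write $(j,k]=\{j+1,\dots,k\}$ and abbreviate $v((j,k])$ to $v(j,k]$. For $0\le k\le n$ define
$$z_k=\sum_{i\le k}(x_i-p_i),\qquad J_k=\max_{0\le j\le k}z_j,\qquad W_k=J_k-z_k .$$
Induction gives $C_k-A_{k+1}=J_{k-1}-z_k$. Hence $W_k$ is the tardiness of job $k$, $J_k$ is the idle time accumulated so far, and
$$F(\mathbf x\mid\mathbf p)=uJ_n+\sum_{k=1}^no_kW_k. \tag{1}$$

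**Lemma 1.** *For all $\mathbf x,\mathbf e\in\mathbb R^n$ and every realization $\mathbf p$,*

*(a) $\|\mathbf x-\mathbf p\|_1\le2F(\mathbf x\mid\mathbf p)$;*

*(b) $F(\mathbf x+\mathbf e\mid\mathbf p)\le F(\mathbf x\mid\mathbf p)+u\sum_ie_i^++\bar o\sum_i(-e_i)^+$.*

In particular, $F_{\mathbf p}$ is continuous and coercive, so it has a minimizer $\mathbf x^*$. Stars denote quantities under $\mathbf x^*$. We put $w_k=\mathrm EW_k^*$ and $\mu_i=\mathrm Ep_i$. By Lemma 1(a),
$$\sum_i\mathrm E|p_i-\mu_i|\le2\sum_i\mathrm E|p_i-x_i^*|\le4V. \tag{2}$$

Let $Q_i(t)=\inf\{s:\Pr(p_i\le s)\ge t\}$ be the quantile function of $p_i$. After enlarging the probability space, we may write $p_i=Q_i(\xi_i)$ with each $\xi_i$ uniform on $(0,1)$.

A *marginal rule* is a possibly randomized scheduling procedure whose output distribution depends on the law of $\mathbf p$ only through its marginals. Every procedure that uses only the data of §1.2 is a marginal rule.

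**Remark 2.** We allow arbitrary real allowances. Replacing $A_k$ by $\max_{j\le k}A_j$ leaves every $J_k$ unchanged and increases no $W_k$, so appointments can be made nondecreasing at no cost. If durations are integers, replacing every $A_k$ by $\lfloor A_k+\zeta\rfloor$, with one uniform $\zeta\in[0,1)$, preserves (1) in expectation.

Job-dependent rates within a factor $\beta$ of those in §1.1 change every ratio by at most a factor $\beta^2$. Our bounds for equal rates therefore hold, up to constants, for all rates in a fixed positive range.

## 3. Marginal-Based Approach

We first define a schedule in terms of a center and a spread for each job, and compare it directly with $\mathbf x^*$. We then show that no marginal rule does better by more than a constant factor. After treating positive dependence, we replace the centers and spreads by estimates and bound the sample size from both sides.

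**Definition 3.** Let $\lambda=\sqrt{\Gamma/\Lambda}$. For centers $\mathbf c\in\mathbb R^n$ and spreads $\mathbf m\in\mathbb R^n_+$, the *hedged schedule* $\mathbf x(\mathbf c,\mathbf m)$ has appointment times
$$A_{k+1}=\sum_{i\le k}\Big(c_i+\frac{\lambda m_i}{u}\Big)-b_k,\qquad b_k=\lambda\sum_{\substack{1\le i\le k\\ k-i+1\le u}}\frac{m_i}{o_i+\dots+o_k}.$$

Each job receives slack in proportion to its spread. Its successors are also called early, by an amount that decays harmonically with distance. The slack absorbs delays that would otherwise last all day. The early calls keep the processor busy when short jobs are followed by long ones.

**Lemma 4.** *If $m_i\ge\mathrm E|p_i-\mu_i|$ for all $i$, then*
$$F_{\mathbf p}(\mathbf x(\boldsymbol\mu,\mathbf m))\le2V+\sqrt{\Gamma\Lambda}\,\Big(4V+\sum_im_i\Big).$$

The logarithm in $\Lambda$ is the cost of the early calls, and it cannot be avoided. To show this, we place the random jobs on a discrete Cantor set. The unknown dependence can make early calls necessary across the gaps of any one scale, and the marginals do not reveal which.

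**Lemma 5.** *There are an integer $d\ge1$ and distributions $P_*,P_0,\dots,P_{d-1}$ on $\{0,1,2\}^n$, all with the same marginals, such that every schedule has ratio at least $\sqrt{\Gamma\Lambda}/640$ either under $P_*$ or under at least half of $P_0,\dots,P_{d-1}$.*

The two lemmas answer the first question.

**Theorem 6 (Known Marginals).**

*(a) With $m_i=\mathrm E|p_i-\mu_i|$, every joint distribution satisfies*
$$F_{\mathbf p}(\mathbf x(\boldsymbol\mu,\mathbf m))\le\big(2+8\sqrt{\Gamma\Lambda}\big)V.$$

*(b) For every marginal rule there is a distribution on $\{0,1,2\}^n$ under which its ratio is at least $\sqrt{\Gamma\Lambda}/640$ with probability at least $1/3$.*

**Remark 7.** Two familiar rules do much worse. One optimizes for independent durations. The other minimizes the worst expected cost over all joint distributions with the given marginals.

Take equal rates, $n\ge10$, and $q=5/n$. All durations equal 1, except that $p_1=2$ with probability $q$ and $p_2=0$ with probability $q$. The schedule $(2,1,\dots,1)$ costs 1 under every dependence, so both rules return a schedule that costs at most 1 under independence. This forces $A_{k+1}\ge k+1/2$ for some $k$, since otherwise that cost would be at least $q(1-q)n/2>1$.

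If the two deviations in fact always occur together, such a schedule has expected idle time at least $1/4$, while $(1,\dots,1)$ costs $q$. Both rules therefore have ratio at least $n/20$.

These examples use deviations that cancel, so it is natural to ask what happens without cancellation. Let $\mathbf p^\perp$ have independent components with the marginals of $\mathbf p$. Call $\mathbf p$ *positively dependent* if $\mathrm E\phi(\mathbf p)\ge\mathrm E\phi(\mathbf p^\perp)$ for every supermodular $\phi$ for which both expectations exist. This class contains independent, comonotone, and more generally associated durations (Christofides and Vaggelatou 2004).

**Theorem 8 (Positive Dependence).** *Assume equal rates. Let $L=\lceil n^{1/3}\rceil$, and let $n_0$ be the largest multiple of $L$ not exceeding $n-L$.*

*(a) Set $x_i=L^2\int_{1-L^{-2}}^1Q_i(t)\,dt$ for $i\le n_0$, and $x_i=\mu_i$ for $i>n_0$. Then $F_{\mathbf p}(\mathbf x)\le19LV$ for every positively dependent $\mathbf p$.*

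*(b) For every marginal rule there is a positively dependent distribution on $\{0,1\}^n$ under which its ratio is at least $n^{1/3}/20$ with probability at least $1/2$.*

We now return to arbitrary dependence and turn to samples. Means cannot be estimated uniformly over all distributions, so we trim the tails. Trimming jobs separately may remove a long duration while retaining the short ones that cancel it. We therefore let the data choose a trimming level at which little is at stake.

Fix an integer $T\ge1$ and put $\eta=1/(2\Gamma(4n)^T)$. Let $\hat Q_i$ be the empirical quantile function of job $i$, and let $\hat S_i(t)=\hat Q_i(1-t)-\hat Q_i(t)$. The procedure has three steps.

1. Compute the spreads $\hat m_i=4\int_\eta^{1/2}\hat S_i(t)\,dt$.

2. For each $\tau\in\{\eta,\,4n\eta,\dots,(4n)^{T-1}\eta\}$, let $\underline c_i$ be the average of $\hat Q_i$ over $[\tau,1-4n\tau]$, and let $\bar c_i$ be its average over $[4n\tau,1-\tau]$. Keep the $\tau$ that minimizes $\sum_i(\bar c_i-\underline c_i)$.

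3. Return $\hat{\mathbf x}=\mathbf x(\bar{\mathbf c},\hat{\mathbf m})$ if $u\le\bar o$, and $\hat{\mathbf x}=\mathbf x(\underline{\mathbf c},\hat{\mathbf m})$ otherwise.

**Lemma 9.** *Fix data for which every empirical distribution function is uniformly within $\eta$ of the true one. Then*
$$\sum_i\hat m_i\le8V,\qquad \sum_i(\bar c_i-\underline c_i)\le4V/T .$$
*Moreover, there is an event $G$ with $\Pr(G^c)\le1/(2\Gamma)$ such that a vector $\mathbf p'$ distributed as $\mathbf p$ given $G$ satisfies, for all $i$,*
$$\underline c_i\le\mathrm Ep_i'\le\bar c_i,\qquad \mathrm E|p_i'-\mathrm Ep_i'|\le\hat m_i .$$

Lemmas 4 and 9 give the upper bound in our answer to the second question.

**Theorem 10 (Unlinked Samples).**

*(a) Let $0<\delta<1$ and $N\ge2\Gamma^2(4n)^{2T}\ln(2n/\delta)$. For every joint distribution, with probability at least $1-\delta$,*
$$F_{\mathbf p}(\hat{\mathbf x})\le\Big(35\sqrt{\Gamma\Lambda}+\frac{8\theta}{T}\Big)V .$$

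*(b) For every $N\ge1$ and every possibly randomized procedure using $N$ unlinked samples per job, there is a distribution of bounded integer durations under which, with probability at least $1/3$, its ratio is at least*
$$\frac{\theta}{6(7+\log_2N)} .$$

**Corollary 11.** *Let $r\ge70\sqrt{\Gamma\Lambda}$. Let $N(r)$ be the least sample size with which some procedure achieves ratio at most $r$, with probability at least $3/4$, for every distribution. Then*
$$2^{\theta/(6r)-7}\le N(r)\le\Big\lceil2\Gamma^2(4n)^{2\lceil16\theta/r\rceil}\ln(8n)\Big\rceil .$$

**Remark 12.** If $\theta\le\sqrt{\Gamma\Lambda}$, as with equal rates, then $T=1$ already gives the optimal order, using $O(n^2\Gamma^2\ln(n/\delta))$ samples.

By contrast, take $n=4$, $u=o_4=K$ large, and confidence $3/4$. Begen et al. (2012) obtain ratio 2 from $O(K^2)$ complete days. With $N\ge K^3$ unlinked samples we can take $T$ of order $\log N$, so Theorems 6(b) and 10 show that the best ratio is of order $\sqrt K+K/\log N$. Reaching order $\sqrt K$ then takes $\exp(\Theta(\sqrt K))$ samples.

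## 4. Conclusion

In the three-rate model, the best ratio obtainable from the marginals is of order $\sqrt{\Gamma\Lambda}$, and two statistics per job suffice to attain it. When idle time and delay are both expensive, even this weak guarantee needs exponentially many unlinked samples. Complete days are thus valuable for two reasons: they reveal the dependence, and they remove the need to learn remote tails.

The exponents in Corollary 11 differ by a factor of order $\log n$, which we have not removed. We have also not determined the best ratio for widely varying job-dependent rates, or when idle time or overtime is much cheaper than waiting.

## Appendix. Proofs

### Proof of Lemma 1

We have $p_i-x_i=W_i-W_{i-1}-(J_i-J_{i-1})$. Summing absolute values gives $\|\mathbf x-\mathbf p\|_1\le2\sum_iW_i+J_n$. All rates are at least 1, so (a) follows.

The right side of (1) is a sublinear function of $\mathbf z$. Raising $x_i$ by $t>0$ adds the vector $(t\mathbf 1_{k\ge i})_k$ to $\mathbf z$, and the function equals $ut$ at that vector. At its negative, the function equals $t\sum_{k\ge i}o_k\le t\bar o$. This proves (b). ∎

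### Proof of Lemma 4

Put $M=\sum_im_i$, $y_k=\sum_{i\le k}(\mu_i-p_i)$, and $\Delta(S)=\sum_{i\in S}|p_i-\mu_i|$. For deterministic $S$ we have $\mathrm E\Delta(S)\le m(S)$. With $b_0=w_0=0$,
$$z_k=y_k-b_k+\frac\lambda u\,m(0,k],\qquad y_k=z_k^*-\mathrm EJ_k^*+w_k,\qquad 0\le\mathrm EJ_k^*\le\frac Vu . \tag{3}$$
The middle identity holds because $y_k=z_k^*-\mathrm Ez_k^*$.

*Step 1: a pathwise bound.* We find a deterministic set $U$ with $m(U)\le2V/\lambda$ such that
$$y_k-b_k\le J_k^*+V/u+\Delta(U)\qquad(0\le k\le n). \tag{4}$$

For each $k$, let $j=j(k)$ be the largest index in $\{0,\dots,k\}$ with $w_j\le b_k+V/u$. It exists because $w_0=0$. If $j<k$, then
$$V\ge\sum_{i\in(j,k]}o_iw_i>o(j,k]\,(b_k+V/u).$$
Hence $V>0$ and $k-j\le o(j,k]<u$. Every $i\in(j,k]$ therefore appears in the sum defining $b_k$, so $b_k\ge\lambda m(j,k]/o(j,k]$. It follows that
$$\lambda\, m(j,k]\le\sum_{i\in(j,k]}o_iw_i. \tag{5}$$

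Let $U$ be the union of the intervals $(j(k),k]$, and take a minimal subfamily with the same union. No index lies in three of its members, because among three intervals with a common point one is covered by the other two. Summing (5) over the subfamily gives $\lambda m(U)\le2V$.

Finally, $y_k\le y_j+\Delta(U)$, and (3) gives $y_j\le J_k^*+w_j\le J_k^*+b_k+V/u$. This proves (4).

*Step 2: idle time.* By (3) and (4), $J_n\le J_n^*+V/u+\Delta(U)+\lambda M/u$. Thus
$$u\,\mathrm EJ_n\le u\,\mathrm EJ_n^*+V+2uV/\lambda+\lambda M. \tag{6}$$

*Step 3: tardiness.* Fix $k$. By (3),
$$W_k=b_k+\max_{0\le j\le k}\Big[y_j-b_j-y_k-\frac\lambda u\,m(j,k]\Big].$$
Let $j_0$ be the smallest $j\le k$ with $m(j,k]\le2V/\lambda$. For $j\ge j_0$ the bracket is at most $\Delta((j_0,k])$. For $j<j_0$ we combine (4) with the inequalities $y_k\ge z_k^*-V/u$ and $\lambda m(j,k]/u>2V/u$. They show that the bracket is at most $J_k^*-z_k^*+\Delta(U)=W_k^*+\Delta(U)$. Therefore
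$$\mathrm EW_k\le b_k+w_k+4V/\lambda. \tag{7}$$

*Step 4: summation.* Consider the coefficient of $\lambda m_i$ in $\sum_ko_kb_k$. An index $k$ with $i\le k<n$ contributes $1/(k-i+1)$, and does so only if $k-i+1\le\min\{n,u\}$. The index $k=n$ contributes at most 1. The coefficient is thus at most $2+\ln\min\{n,u\}=\Lambda-1$. Substituting (6) and (7) into (1) gives
$$F_{\mathbf p}(\mathbf x(\boldsymbol\mu,\mathbf m))\le2V+4\Gamma V/\lambda+\lambda\Lambda M.$$
The lemma follows because $\Gamma/\lambda=\lambda\Lambda=\sqrt{\Gamma\Lambda}$. ∎

### Proof of Lemma 5

*Parameters.* Let $d$ be the largest positive integer with $4^{6d-3}\le\min\{n,u\}$, or $d=1$ if there is none. Then $\Lambda\le3+(6d+3)\ln4\le16d$. Put
$$D=2d-1,\qquad R=4^D,\qquad \pi=\frac R4\sqrt{d/\Gamma},\qquad q=\pi/2^D .$$
We have
$$R\le n,\qquad R-1\le3\Gamma/5,\qquad dR\le16u,\qquad \pi\le1/2. \tag{8}$$
For $d=1$ this follows from $R=4$ and $\Gamma\ge5$. For $d\ge2$ it follows from $R\ge64$, $d\le R$, and $R^3\le\min\{n,u\}$.

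*Marginals.* Define words $B_t$ over $\{+,-,0\}$. The word $B_0$ is $+-$. The word $B_t$ consists of two copies of $B_{t-1}$, its *halves*, separated by $4^{t-1}-1$ zeros. For $t\ge1$ its length is at most $4^t$.

Label the first jobs by $B_D$ and the remaining jobs by 0. Every job normally lasts 1. A plus job *deviates* to 2 with probability $q$, and a minus job deviates to 0 with probability $q$. Jobs labeled 0 never deviate.

For $0\le\ell<d$ put $h=2^\ell$. The construction of $B_D$ contains $h$ copies of $B_{D-\ell}$, which we call the *blocks of level $\ell$*. Each has length at most $R/h^2$. An index $k$ is *interior* to a block if jobs $k$ and $k+1$ both belong to it. Such an index has $o_k=1$.

The *gap* of a block runs from the last job of its left half up to, but not including, the first job of its right half. It has $R/(4h^2)$ indices. Gaps of distinct blocks, of the same or different levels, are disjoint.

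For a schedule write $a_k=A_{k+1}-k$. Then $z_k=a_k+y_k$, where now $y_k=\sum_{i\le k}(1-p_i)$.

*The distribution $P_*$.* For each of the $2^D$ copies of $B_0$, with probability $q$ exactly its two jobs deviate. With the remaining probability $1-\pi$ no job deviates. The schedule with $\mathbf a=\mathbf 0$ costs $\pi$, so $V(P_*)\le\pi$.

*The distribution $P_\ell$.* Each half of a level-$\ell$ block has $2^{D-\ell-1}$ jobs of each sign. This number is a multiple of $h$, so we can split the jobs of each sign in each half into groups of size $h$.

Within each block, match the left minus groups with the right plus groups (type I). Also match the left plus groups with the right minus groups (type II). For each matched pair, with probability $q$ exactly its $2h$ jobs deviate. Otherwise no job deviates. Each type has total probability $\pi/(2h)$, divided equally among the blocks. Every signed job belongs to exactly one pair, so the marginals are as required.

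In every realization $|y_k|\le h$, and $y_k=0$ unless $k$ is interior to a level-$\ell$ block. In a type I realization, $y_k=h$ throughout the gap of the block concerned.

Consider the schedule with $a_k=-h$ at these interior indices and $a_k=0$ elsewhere. It has $-2h\le z_k\le0$ for all $k$, and $z_k\ne0$ for at most $R/h$ indices, all interior. Hence $V(P_\ell)\le2R$.

*An arbitrary schedule.* Let $\Phi$ be its cost when no job deviates. If $\Phi\ge dR/64$, its ratio under $P_*$ is at least $dR/(128\pi)=\sqrt{d\Gamma}/32$.

Suppose instead that $\Phi<dR/64$. By (1) and (8),
$$\max_ka_k\le\frac14,\qquad \sum_k(-a_k)^+<\frac{dR}{64}.$$
The gaps are disjoint, so for at least half of the levels the sum of $(-a_k)^+$ over the gaps of that level is at most $R/32$. Fix such a level $\ell$.

A gap on which $a_k<-h/4$ throughout contributes more than $R/(16h)$ to this sum. At least $h/2$ of the $h$ gaps therefore contain an index with $a_k\ge-h/4$. The type I realizations of the corresponding blocks have total probability at least $\pi/(4h)$.

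In each of these realizations $z_k\ge3h/4$ for some $k<R$, whereas $z_j=a_j\le1/4$ for all $j\ge R$. Thus $J_n\ge h/2$, and $W_j\ge h/2$ for all $j\ge R$. By (8), the realized cost is at least $(h/2)(\Gamma-R+1)\ge h\Gamma/5$.

The expected cost under $P_\ell$ is consequently at least $\pi\Gamma/20$. The ratio is at least
$$\frac{\pi\Gamma}{40R}=\frac{\sqrt{d\Gamma}}{160}\ge\frac{\sqrt{\Gamma\Lambda}}{640}.\qquad∎$$

### Proof of Theorem 6

Part (a) follows from Lemma 4 and (2).

For (b), a marginal rule has the same output distribution under all the distributions of Lemma 5. If the stated ratio occurs under $P_*$ with probability at least $1/3$, we are done. Otherwise, with probability at least $2/3$, the output has that ratio under at least half of the $P_\ell$. Averaging over $\ell$ gives one $P_\ell$ for which the probability is at least $1/3$. ∎

### Proof of Theorem 8

(a) Put $\tau=L^{-2}\le1/4$. For $i\le n_0$ put $H_i=x_i-\mu_i\ge0$.

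*Step 1: $H(0,n_0]\le4LV$.* An increasing convex function of an increasing supermodular function is increasing and supermodular. The recursion $W_k=(W_{k-1}+p_k-x_k)^+$ therefore shows that every $W_k$ is supermodular in $\mathbf p$, for every schedule. So is $J_n=W_n+z_n$. Hence $V(\mathbf p^\perp)\le V(\mathbf p)$, and in this step we may assume that the $\xi_i$ are independent.

Let $B=(j,j+L]\subseteq(0,n_0]$, with $j$ a multiple of $L$. Let $\mathcal E$ be the event that $\xi_i>1-\tau$ for some $i\in B$. Then $\Pr(\mathcal E)\le1/L$. For $i\in B$, independence gives
$$\mathrm E[\mathbf 1_{\mathcal E}(p_i-\mu_i)]=-\mathrm E[\mathbf 1_{\mathcal E^c}(p_i-\mu_i)]=(1-\tau)^{L-1}\tau H_i\ge\tau H_i/2 .$$
For $i\notin B$ this expectation is 0.

Note that $j+2L\le n$. For $k\in(j+L,j+2L]$,
$$W_k^*\ge z_j^*-z_k^*\ge\sum_{i\in(j,k]}(p_i-\mu_i)-\big[w_j+\mathrm E(J^*_{j+2L}-J_j^*)\big].$$
Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and sum over these $L$ values of $k$. This yields
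$$\frac{H(B)}{2L}\le w(j+L,j+2L]+w_j+\mathrm E(J^*_{j+2L}-J_j^*).$$
In the sum over all $B$, each tardiness and each idle period is counted at most twice. The right sides therefore add up to at most $2V$, as required.

*Step 2: the cost of $\mathbf x$.* We return to the true distribution. For $i\le n_0$ let $c_i=Q_i(1-\tau)$ and $e_i=\mathrm E(p_i-c_i)^+$. Then $x_i=c_i+e_i/\tau$ and $\mu_i\le c_i+e_i$. Hence $H_i\ge e_i/(2\tau)$, and
$$\mathrm E(p_i-x_i)^+\le e_i\le2\tau H_i .$$

Fix $k\le n_0$, and let $j_0$ be the smallest $j\le k$ with $H(j,k]\le V$. For $j<j_0$,
$$x^*(j,k]-\mu(j,k]=\mathrm E(z_k^*-z_j^*)\le\mathrm EJ_n^*+w_j\le V<H(j,k],$$
so $z_j-z_k\le z_j^*-z_k^*\le W_k^*$. For $j\ge j_0$ we have $z_j-z_k\le\sum_{i\in(j_0,k]}(p_i-x_i)^+$. Thus $\mathrm EW_k\le w_k+2\tau V$.

For $k>n_0$ we have $W_k\le W_{n_0}+\sum_{i>n_0}|p_i-\mu_i|$, so (2) gives $\mathrm EW_k\le6V$. Also $\mathrm EJ_n=\mathrm EW_n+H(0,n_0]$. Since $n\tau\le L$ and $n-n_0+1\le2L$,
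$$F_{\mathbf p}(\mathbf x)\le(1+2L+12L+4L)V\le19LV.$$

(b) Let each $p_i$ be Bernoulli with mean $q=n^{-2/3}$. Let the durations be either independent or all equal. Both distributions are positively dependent.

A random walk with i.i.d. increments of mean $-s<0$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2s)$ (Kingman 1962). In the independent case, the allowances $q+\sqrt q$ therefore give $\mathrm EW_k\le\sqrt q/2$. Their cost is at most $2n\sqrt q=2n^{2/3}$. In the all-equal case, unit allowances cost at most $n$.

Now take any schedule. If some $A_k\ge n/2$, its expected idle time is at least $n/2-nq\ge n/10$. Its ratio in the independent case is then at least $n^{1/3}/20$. Otherwise its cost in the all-equal case is at least $q\sum_k(k-n/2)^+\ge qn^2/8$, and its ratio is at least $n^{1/3}/8$. For any marginal rule, one of these alternatives has probability at least $1/2$. ∎

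### Proof of Lemma 9

The hypothesis gives
$$\hat Q_i(t)\le Q_i(t+\eta),\qquad Q_i(t)\le\hat Q_i(t+\eta)\qquad(0<t<1-\eta). \tag{9}$$
Consequently
$$\int_\eta^{1/2}\hat S_i(t)\,dt\le\int_0^{1/2}[Q_i(1-t)-Q_i(t)]\,dt\le\mathrm E|p_i-x_i^*| .$$
By (2), these integrals sum to at most $2V$. Hence $\sum_i\hat m_i\le8V$.

Every candidate $\tau$ satisfies $\tau\ge\eta$ and $4n\tau\le1/(2\Gamma)\le1/10$. Therefore
$$\bar c_i-\underline c_i=\frac1{1-(4n+1)\tau}\int_\tau^{4n\tau}\hat S_i(t)\,dt\le2\int_\tau^{4n\tau}\hat S_i(t)\,dt .$$
The $T$ intervals $(\tau,4n\tau)$ are disjoint and lie in $[\eta,1/2]$, where $\hat S_i\ge0$. The chosen $\tau$ thus has $\sum_i(\bar c_i-\underline c_i)\le4V/T$.

For this $\tau$, let $G$ be the event that $2\tau\le\xi_i\le1-2\tau$ for all $i$. Then $\Pr(G^c)\le4n\tau\le1/(2\Gamma)$. Given $G$, the variable $\xi_i$ is supported on $[2\tau,1-2\tau]$ and has density at most $1/(1-4n\tau)\le2$.

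Because $Q_i$ is nondecreasing, $\mathrm Ep_i'$ is at most the average of $Q_i$ over the rightmost subinterval of length $1-4n\tau$, namely $[(4n-2)\tau,1-2\tau]$. By (9), this is at most the average of $\hat Q_i$ over $[(4n-1)\tau,1-\tau]$, which is at most $\bar c_i$. The bound $\mathrm Ep_i'\ge\underline c_i$ is symmetric.

Finally, let $\nu=\hat Q_i(1/2)$. Then
$$\mathrm E|p_i'-\mathrm Ep_i'|\le2\,\mathrm E|p_i'-\nu|\le4\int_{2\tau}^{1-2\tau}|Q_i(t)-\nu|\,dt .$$
By (9), the last integrand is at most $(\hat Q_i(t+\eta)-\nu)^++(\nu-\hat Q_i(t-\eta))^+$. The integral is therefore at most
$$\int_{1/2}^{1-\eta}(\hat Q_i(t)-\nu)\,dt+\int_\eta^{1/2}(\nu-\hat Q_i(t))\,dt=\hat m_i/4.\qquad∎$$

### Proof of Theorem 10

(a) An empirical distribution function based on $N$ independent observations has uniform error greater than $\eta$ with probability at most $2e^{-2N\eta^2}$ (Massart 1990). By a union bound over the jobs, the hypothesis of Lemma 9 holds with probability at least $1-\delta$. Fix such data, and let $G$ and $\mathbf p'$ be as in that lemma.

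Since $\Pr(G)\ge1/2$, we have $V(\mathbf p')\le F_{\mathbf p'}(\mathbf x^*)\le2V$. Let $\mathbf x^\circ=\mathbf x(\mathrm E\mathbf p',\hat{\mathbf m})$. Lemma 4, applied to $\mathbf p'$, gives
$$F_{\mathbf p'}(\mathbf x^\circ)\le(4+16\sqrt{\Gamma\Lambda})V.$$

The vector $\hat{\mathbf x}-\mathbf x^\circ$ is the difference of the two vectors of centers, so its $\ell_1$ norm is at most $4V/T$. It is nonnegative if $u\le\bar o$ and nonpositive otherwise. By Lemma 1(b),
$$F_{\mathbf p'}(\hat{\mathbf x})\le\Psi:=(4+16\sqrt{\Gamma\Lambda}+4\theta/T)V .$$

It remains to account for $G^c$. Lemma 1(a) gives
$$\|\hat{\mathbf x}-\mathbf x^*\|_1\le\mathrm E\|\hat{\mathbf x}-\mathbf p'\|_1+\mathrm E\|\mathbf p'-\mathbf x^*\|_1\le2\Psi+4V .$$
By Lemma 1(b), every realization satisfies $F(\hat{\mathbf x}\mid\mathbf p)\le F(\mathbf x^*\mid\mathbf p)+\Gamma(2\Psi+4V)$. Using this bound on $G^c$, we obtain
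$$F_{\mathbf p}(\hat{\mathbf x})\le\Psi+V+\Pr(G^c)\,\Gamma\,(2\Psi+4V)\le2\Psi+3V.$$
The right side equals $(11+32\sqrt{\Gamma\Lambda}+8\theta/T)V$. Since $\Gamma\Lambda\ge15$, we have $11\le3\sqrt{\Gamma\Lambda}$, and (a) follows.

(b) Let $\Pr(Z=k)=2^{-k-1}$ for $k\ge0$. Following Puccetti et al. (2019), put
$$\mathbf e^{0}=(2^Z,\,2^Z,\,-2^{Z+1}),$$
and let $\mathbf e^1$ be $(2^{Z+1},1,-2^{Z+1})$ or $(1,2^{Z+1},-2^{Z+1})$ according to an independent fair coin. In both vectors, each of the first two coordinates equals $2^k$ with probability $2^{-k-1}$. The two vectors thus have the same marginals, while the coordinates of $\mathbf e^s$ sum to $s$.

Let $t=\lceil\log_2(6N)\rceil$, and replace $Z$ by $\min\{Z,t\}$ in both vectors. The sums are unchanged. For $s\in\{0,1\}$ define the nonnegative integer durations
$$\mathbf p^s=(e_1^s,\ e_2^s,\ 2^{t+1}+e_3^s,\ 1,\dots,1).$$
Truncation moves each marginal by at most $\Pr(Z>t)=2^{-t-1}$ in total variation. Only the first two marginals of $\mathbf p^0$ and $\mathbf p^1$ differ. The two distributions of the data are therefore within $2N2^{-t}\le1/3$ in total variation.

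Under $\mathbf p^s$, the schedule $(0,0,2^{t+1}+s,1,\dots,1)$ has no idle time, and its only nonzero tardiness terms are $W_1=p_1$ and $W_2=p_1+p_2$. Since $\mathrm E2^{\min\{Z,t\}}=t/2+1$, we get
$$V(\mathbf p^s)\le3(t+3)/2.$$

For an arbitrary schedule and $k\ge3$, put $a_k=A_{k+1}-2^{t+1}-(k-3)$. Then $z_k=a_k-s$ under $\mathbf p^s$. Let $\mathcal E$ be the event that the procedure returns a schedule with $a_k\ge1/2$ for some $k\ge3$.

On $\mathcal E$, the cost under $\mathbf p^0$ is at least $u/2$. On $\mathcal E^c$, the cost under $\mathbf p^1$ is at least $(\bar o-2)/2\ge\bar o/4$. Writing $\Pr_s$ for probability when the data come from $\mathbf p^s$, the total variation bound gives $\Pr_0(\mathcal E)+\Pr_1(\mathcal E^c)\ge2/3$.

For one value of $s$, the ratio is therefore at least $\theta/(6(t+3))$ with probability at least $1/3$. Finally, $t+3\le7+\log_2N$. ∎

### Proof of Corollary 11

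For the upper bound, use Theorem 10(a) with $\delta=1/4$ and $T=\lceil16\theta/r\rceil$. For the lower bound, Theorem 10(b) forces $r\ge\theta/(6(7+\log_2N))$. ∎
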